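# Residual Projection Layers: Global Training and the Optimal Data–Solver Trade-off under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection layer spends solver iterations in its forward pass and a linear solve in its backward pass. We determine what the iterations buy and show that the solve can be dropped, for smooth convex objectives over an intersection of two convex sets with a known strictly feasible point. Our layer, RPL (Residual Projection Layer), runs $K$ splitting steps from a learned state, returns an exactly feasible point, and backpropagates two optimality residuals in place of a derivative.

For backbones that are linear or nearly linear in their parameters, training reaches an expected gap $O(\varepsilon^2+\varepsilon/K)$ to the *global* optimum of each context. Here $\varepsilon$ is a regularized error for fitting the primal–dual solution map. No solution labels, strict complementarity, or stable active set are needed.

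If that map is $\beta$-Hölder in an $n$-dimensional context, with $\beta\le1$ and $n>2\beta$, a random-feature network trained on $T$ contexts attains the gap
$$O\big(T^{-2\beta/n}+T^{-\beta/n}/K\big).$$
In high output dimension we prove a matching lower bound. It covers every learning method whose layer queries the two sets separately for $K$ rounds and does not see the objective. In this model, closed-form ray layers need the square of the number of training contexts that an iterative layer needs.

## 1 Introduction

Networks that dispatch power (Donti et al., 2021), control physical systems (Tabas & Zhang, 2022), or plan robot motions (Grontas et al., 2026) must return a feasible decision for every input. For contexts $x\sim\mathcal D$, the goal is a predictor $\hat y$ that solves
$$
\min\ \mathbb E\,\operatorname{gap}(\hat y(x),x)\quad\text{s.t.}\quad \hat y(x)\in\mathcal C(x),\qquad
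\operatorname{gap}(y,x)\triangleq\varphi(y,x)-\min_{\mathcal C(x)}\varphi(\cdot,x). \tag{PCO}
$$
The predictor consists of a trainable backbone $f_\theta$ followed by a layer that enforces the constraints.

Earlier layers fall into three groups. Ray and gauge layers rescale a prediction about an interior point, in closed form (Tabas & Zhang, 2022; Tordesillas et al., 2023; Schneider & Kuhn, 2026). Correction layers take a few steps toward feasibility (Donti et al., 2021). Projection layers run an iterative solver and differentiate its solution (Amos & Kolter, 2017; Grontas et al., 2026).

Our starting point is ASPL (Anonymous, 2027), which belongs to the third group. It shrinks the backward solve to the blocked and curved directions of the active manifold. Its training guarantee is an $O(1/T)$ stationarity rate, valid while the solver contracts and no context changes its active manifold.

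This leaves two questions. Can a network be trained through such a layer to a solution that is nearly optimal, rather than only stationary? And how much accuracy does each solver step buy, given that a ray layer is feasible without iterating?

One inequality answers the first question and gives the upper bound for the second. The residuals left by a truncated solver correlate with the backbone's error, and this correlation controls the objective gap. Our contributions are:

**(C1) A residual inequality (Theorem 1).** For smooth convex problems with a known strictly feasible point, RPL is feasible for every $K\ge1$. It turns a backbone error $\varepsilon$ into a gap $O(\varepsilon^2+\varepsilon/K)$.

**(C2) Global training without a backward solve (Theorem 2).** For linear or nearly linear backbones, backpropagating the residuals attains this gap. Wide two-layer networks approach the global optimum even with $K=1$ (Corollary 1).

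**(C3) A rate in data and solver steps (Theorem 3).** For $\beta$-Hölder primal–dual solutions with $\beta\le 1$ and $n>2\beta$, the gap is $O(T^{-2\beta/n}+T^{-\beta/n}/K)$.

**(C4) Optimality (Theorem 4).** In high output dimension, no backbone or training method improves this rate if its layer makes $K$ rounds of queries to the individual sets and does not see the objective.

## 2 Proposed Framework

As in ASPL, we write $\mathcal C(x)=\mathcal C_1(x)\cap\mathcal C_2(x)\subseteq\mathbb R^d$, where each block has a cheap projection. Vector norms are Euclidean and all maps of $x$ are measurable. We omit $x$ when it is fixed.

**Assumption A (Convex data).** The blocks are closed and convex. The objective $\varphi(\cdot,x)$ is convex on $\mathbb R^d$, has a $1$-Lipschitz gradient, and has a minimizer $y^\star(x)$ over $\mathcal C(x)$.

**Assumption B (Strictly feasible point).** The layer knows a point $a(x)\in\mathcal C_1(x)$ and a radius $r(x)>0$ such that the ball $B(a,r)$ lies in $\mathcal C_2(x)$. Moreover, $\operatorname{gap}(a,x)\le\Lambda\, r(x)$ for a constant $\Lambda$.

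The Lipschitz constant $1$ is a normalization of $\varphi$. The block $\mathcal C_1$ may be affine, and the algorithm does not use $\Lambda$.

Since $\mathcal C_1$ meets the interior of $\mathcal C_2$, the normal cones add (Rockafellar, 1970, Cor. 23.8.1). Hence
$$-\nabla\varphi(y^\star)=n_1^\star+n_2^\star,\qquad n_i^\star\in N_{\mathcal C_i}(y^\star).$$
The triple $(y^\star,n_1^\star,n_2^\star)$ need not be unique. We fix any selection.

### 2.1 The layer and its residuals

The backbone outputs a pair $w=(z,s)\in\mathbb R^{2d}$: a raw point $z$ and an initial solver state $s$. Put $\rho=2K$ and $s_1=s$. For $k=1,\dots,K$, compute
$$
\begin{aligned}
y_k&=\Pi_{\mathcal C_1}\Big(\frac{z+\rho s_k}{1+\rho}\Big), & y_k'&=\Pi_{\mathcal C_2}(2y_k-s_k),\\
e_k&=y_k-y_k', & s_{k+1}&=\frac{s+k(s_k-2e_k)}{k+1}.
\end{aligned}\tag{1}
$$
These are Douglas–Rachford steps with Halpern averaging for projecting $z$ onto $\mathcal C$. We do not run them to convergence. With $y=y_K$ and $e=e_K$, the layer returns
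$$
\hat y=\frac{r\,y+\|e\|\,a}{r+\|e\|}. \tag{2}
$$
The forward pass does not use $\varphi$. The backward pass evaluates one gradient of $\varphi$ and hands the backbone the vector
$$
F=(F_z,F_s)\triangleq\big(\nabla\varphi(y)+z-y,\ \ \rho e\big). \tag{3}
$$
The analysis compares $w$ with the *target*
$$w^\star=(z^\star,s^\star)\triangleq\big(y^\star+n_1^\star+n_2^\star,\ \ y^\star-n_2^\star/\rho\big),$$
which the algorithm never observes.

**Exact projection.** We write $K=\infty$ for the variant with $w=z$, $\hat y=y=\Pi_{\mathcal C}(z)$, $e=0$, $F=F_z$, and $w^\star=y^\star-\nabla\varphi(y^\star)$. Theorems 1 and 2 and Proposition 1 hold for it without Assumption B, with the terms containing $\Lambda$ or $e$ removed.

### 2.2 The residual inequality

**Theorem 1 (Residual inequality).** *Under Assumptions A and B, let $\Gamma\triangleq\varphi(y)-\varphi(y^\star)+\langle n_2^\star,e\rangle$. For every $w$ and every $K\ge1$, we have $\hat y\in\mathcal C$, $\Gamma\ge0$, and*
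$$
\Gamma+\tfrac12\|F\|^2\le\langle F,\,w-w^\star\rangle, \tag{4}
$$
$$
\operatorname{gap}(\hat y)\le\Gamma+\frac{\Lambda}{K}\|F\|. \tag{5}
$$
*In particular, $\operatorname{gap}(\hat y)\le\frac12\|w-w^\star\|^2+\frac{2\Lambda}{K}\|w-w^\star\|$.*

The exact gradient does not satisfy (4). Take $\mathcal C=[\frac12,1]$, $\varphi(y)=-y$, and $z=0$. The projection is strictly complementary and has derivative zero, so exact-gradient training stays at gap $\frac12$ forever. The residual is $F_z=-\frac32$, and a step against it moves $z$ toward the optimum.

Inequality (4) rules out such traps for any architecture. Write $J_\theta(x)=\partial f_\theta(x)/\partial\theta$.

**Proposition 1 (Rest points).** *Under Assumptions A and B, let $f_\theta$, $J_\theta$ and $w^\star$ be square integrable, and suppose $\mathbb E[J_\theta^\top F]=0$. Put $\varepsilon_\theta=\inf_v\|f_\theta+J_\theta v-w^\star\|_{L^2(\mathcal D)}$. Then*
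$$\mathbb E\operatorname{gap}(\hat y)\le\tfrac12\varepsilon_\theta^2+2\Lambda\varepsilon_\theta/K.$$

If the backbone ends in a trainable linear layer, $\varepsilon_\theta$ is at most the error of the best linear readout of its learned features. A rest point can therefore be poor only if those features are poor.

### 2.3 Residual training

> **Algorithm 1: RPL**
>
> **Require:** contexts $x_1,\dots,x_T$; solver steps $K$; closed convex parameter set $\Theta$; initial point $\theta_1\in\Theta$
>
> **for** $\tau=1,\dots,T$ **do**
> 1. $w_\tau\leftarrow f_{\theta_\tau}(x_\tau)$ ▷ backbone
> 2. compute $\hat y_\tau$ by (1)–(2) ▷ feasible output
> 3. compute $F_\tau$ by (3) ▷ no linear solve
> 4. $\theta_{\tau+1}\leftarrow\Pi_\Theta\big(\theta_\tau-\tfrac12J_{\theta_\tau}(x_\tau)^\top F_\tau\big)$
>
> **return** $\theta_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$

An update uses $2K$ block projections, one objective gradient, and ordinary backpropagation through the backbone. No solver state is stored between updates, because the backbone learns the warm start.

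## 3 Global Convergence

**Assumption C (Nearly linear backbone).** The backbone is differentiable in $\theta$. For all $x$ and all $\theta,\theta'\in\Theta$,
$$\|J_\theta(x)\|_{\rm op}\le1,\qquad \|f_{\theta'}(x)-f_\theta(x)-J_\theta(x)(\theta'-\theta)\|\le\xi .$$

Training the output layer on features of norm at most one gives $\xi=0$. Corollary 1 treats a trained hidden layer.

**Theorem 2 (Global convergence of RPL).** *Suppose Assumptions A–C hold. For any sequence of contexts and any $\theta^\circ\in\Theta$, put*
$$
\varepsilon=\Big(\frac1T\sum_{\tau=1}^T\|f_{\theta^\circ}(x_\tau)-w^\star(x_\tau)\|^2\Big)^{1/2}+\xi+\frac{\|\theta^\circ-\theta_1\|}{\sqrt T}.
$$
*Every output of Algorithm 1 is feasible, and*
$$
\frac1T\sum_{\tau=1}^T\operatorname{gap}(\hat y_\tau,x_\tau)\le2\varepsilon^2+\frac{4\Lambda\varepsilon}{K}. \tag{6}
$$
*For i.i.d. contexts, the same bound holds for the expected gap of the returned predictor on a fresh context, with the first term of $\varepsilon$ replaced by $\|f_{\theta^\circ}-w^\star\|_{L^2(\mathcal D)}$.*

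Active sets may change at every step, and solutions may be degenerate. The contexts in (6) may also depend on earlier outputs, as they do in closed loop.

For comparison with ASPL, let $\mathcal D$ be uniform on a finite training set, let $K=\infty$, and let a linear backbone interpolate the targets at $\theta^\circ$. Then the *objective gap* is at most $2\|\theta^\circ-\theta_1\|^2/T$.

Irregular multipliers have a limited cost. The proof of Theorem 1 shows $\|n_2^\star\|\le\Lambda$. So $w^\star$ is within $\Lambda/(2K)$ of $(y^\star-\nabla\varphi(y^\star),\,y^\star)$, which involves only the primal solution.

For a concrete network, let $x\in[0,1]^n$ and $\tilde x=(x,1)/\sqrt{n+1}$. For even $m$, define output coordinate $o$ by
$$
f_{\theta,o}(x)=\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\tanh\langle\theta_{oj},\tilde x\rangle .
$$
Initialize $\theta_{oj}=\omega_j$, where the vectors $\omega_{2j-1}=\omega_{2j}$ are standard Gaussian and independent across pairs. Let $\Theta$ be the ball of radius $B$ about this initialization.

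**Corollary 1 (Wide networks).** *Suppose Assumptions A and B hold and $w^\star\in L^2(\mathcal D)$. Fix any $K\ge1$. If $B\to\infty$, $B^2/T\to0$, and $B^4/m\to0$, then the expected gap of this network, trained by Algorithm 1 on i.i.d. contexts, tends to zero.*

One solver step is thus enough for consistency. Further steps improve the rate, as the next section quantifies.

## 4 The Optimal Data–Solver Trade-off

**Definition 1 (Problem class).** For $0<\beta\le1$, the class $\mathcal P(n,\beta,d)$ consists of the problems in $\mathbb R^d$ such that:

- $\mathcal D$ is uniform on $[0,1]^n$;
- Assumptions A and B hold with $\Lambda=4$;
- for some selection, each of $y^\star,n_1^\star,n_2^\star$ has norm at most $1$ and is $\beta$-Hölder in $x$ with constant $1$.

We take $\beta\le1$ because solution maps typically have kinks where the active set changes.

**Theorem 3 (Upper bound).** *Let $n>2\beta$. There is a backbone with one fixed random hidden layer of $2T$ sinusoidal units and a trained output layer such that, on every problem in $\mathcal P(n,\beta,d)$, Algorithm 1 with $T$ i.i.d. contexts satisfies*
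$$
\mathbb E\operatorname{gap}(\hat y(x),x)\le C_{n,\beta}\Big(T^{-2\beta/n}+\frac{T^{-\beta/n}}{K}\Big).
$$
*The constant does not depend on $d$.*

The lower bound allows much more than projections and gradient steps.

**Definition 2 (Procedures).** A *block query* at $x$ specifies an index $i\in\{1,2\}$, a closed convex set $Q$, and a strictly convex quadratic $q$. It returns the minimizer of $q$ over $\mathcal C_i(x)\cap Q$, or reports that this set is empty.

A *$(T,K,M)$-procedure* is a randomized algorithm with unlimited computation that knows $a(\cdot)$ and $r(\cdot)$ and works in two phases.

- *Training.* It adaptively *opens* at most $T$ contexts, receiving the complete objective and both blocks at each. It may make $TK$ further block queries at any contexts.
- *Prediction.* Given a fresh $x\sim\mathcal D$, it makes at most $K$ adaptive rounds of at most $M$ block queries at $x$, and outputs $\hat y(x)$.

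Block queries include projections in any Euclidean metric, membership tests ($Q$ a point), and ray shooting ($Q$ a segment). A ray layer uses one round. Algorithm 1 is a $(T,2K,1)$-procedure.

**Theorem 4 (Lower bound).** *There are an absolute constant $C$ and constants $c_{n,\beta}>0$ with the following property. If $T,K,M\ge1$ and $d\ge CK^3\log(2KM)$, then for every $(T,K,M)$-procedure some problem in $\mathcal P(n,\beta,d)$ has*
$$
\mathbb E\big[\operatorname{gap}(\hat y(x),x)+3\operatorname{dist}(\hat y(x),\mathcal C(x))\big]\ge c_{n,\beta}\Big(T^{-2\beta/n}+\frac{T^{-\beta/n}}{K}\Big).
$$
*The lower bound $c_{n,\beta}T^{-\beta/n}/K$ holds even for a fixed, known linear objective.*

The distance term vanishes for feasible outputs. It extends the bound to methods that trade feasibility for objective value.

For $n>2\beta$ and $d$ as in Theorem 4, the two theorems give the worst-case number of training contexts needed for a small gap $\gamma$.

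| Rounds in the layer | Training contexts |
|---|---|
| $K=O(1)$, including ray layers | $\Omega(\gamma^{-n/\beta})$ |
| $2\le K\le\gamma^{-1/2}$ | $\Theta\big((K\gamma)^{-n/\beta}\big)$ |
| $K\ge\gamma^{-1/2}$ | $\Theta(\gamma^{-n/(2\beta)})$ |

Solver steps replace data until $K$ reaches the reciprocal of the backbone's error. Beyond that point, even an exact projection improves only the constant. Exact backward passes cannot improve the rate either, since Definition 2 already permits any computation on the opened contexts.

## 5 Conclusion

For smooth convex problems with a known strictly feasible point, a nearly linear backbone can be trained toward the global optimum through a truncated projection solver, without differentiating it. On Hölder classes with $n>2\beta$ and high output dimension, the resulting trade-off is optimal among layers that query the blocks separately and do not see the objective.

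The results have four limits. We do not treat the nonconvex sets and objectives that ASPL allows. For general deep backbones we bound the gap at rest points but do not prove convergence to them. The $1/K$ lower bound is a worst case, and does not apply to solvers that read both blocks in full at prediction time. Finally, we report no experiments.

# Appendix

## A1 Addendum to Section 1: Related Work

**Guarantees for constraint layers.** Yang et al. (2026) give a convergent training method based on a generalized Jacobian of the polyhedral projection. Chen et al. (2026) bound the stationarity of a smoothed loss across active-set changes. Schneider & Kuhn (2026) address the known vanishing gradients of projections with a soft-radial map, whose interior stationary points minimize a convex loss. Goertzen et al. (2026) study universal approximation at a fixed iteration count. We know of no earlier matching bounds on the objective gap jointly in training data and solver steps.

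**Surrogate backward passes.** For $K=\infty$, $F_z$ is the normal map of Robinson (1992). It is also a straight-through gradient plus a commitment term, a combination used in vector quantization (van den Oord et al., 2017). Fung et al. (2022) give conditions under which a Jacobian-free update is a descent direction. Kakade et al. (2011) and Blondel (2019) bypass the Jacobian of a monotone output map, but they need labels. Updating parameters along a fixed-point residual is the principle of temporal-difference learning (Tsitsiklis & Van Roy, 1997).

**Learned solver states.** Park & Van Hentenryck (2023) train primal and dual networks without labels. Sambharya et al. (2024) learn warm starts by differentiating through solver steps, and prove generalization bounds.

**Borrowed techniques.** The following ingredients are known.

- The quadratic error bound for an exact projection follows from the proximal-gradient inequality (Beck & Teboulle, 2009).
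- Lemma 1 is the standard analysis of Halpern averaging (Lieder, 2021; Kim, 2021).
- The telescoping in Theorem 2 follows Cesa-Bianchi et al. (1996).
- The network approximations follow Rahimi & Recht (2008) and Chizat et al. (2019).
- Theorem 4 combines classical bump functions (Novak, 1988) with an adaptation of the alternating chain of Woodworth & Srebro (2016).

Our contribution is inequality (4), which links a truncated solver to the learning error, together with the training theorem and the matching joint bounds.

## A2 Addendum to Section 2: Proofs

### A2.1 The solver inequality

**Lemma 1.** *The iterates (1) satisfy $\langle e_k,s-s_k\rangle\ge(k-1)\|e_k\|^2$.*

*Proof.* Write $y,y',e$ for the quantities that (1) computes from a state $\sigma$, and set
$$
n_1=z+\rho\sigma-(1+\rho)y\in N_{\mathcal C_1}(y),\qquad n_2=\rho(2y-\sigma-y')\in N_{\mathcal C_2}(y'). \tag{7}
$$
Let $\Delta$ denote the difference between two states with the same $z$. With $p=\rho(\sigma-y)$, we have $\Delta p=\Delta n_1+\Delta y$ and $\rho e=p+n_2$. Monotonicity of normal cones gives
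$$
\rho\big(\langle\Delta e,\Delta\sigma\rangle-\|\Delta e\|^2\big)=\langle\Delta p,\Delta y\rangle+\langle\Delta n_2,\Delta y'\rangle\ge0. \tag{8}
$$

Put $d_k=s_k-s$ and $V_k=k\big[(k-1)\|e_k\|^2+\langle e_k,d_k\rangle\big]$. The recursion (1) gives
$$
s_{k+1}-s_k=-\frac{d_{k+1}}k-2e_k=-\frac{d_k+2ke_k}{k+1}.
$$
Pair the first expression with $e_{k+1}$ and the second with $e_k$. This yields
$$
k(k+1)\big(\langle e_{k+1}-e_k,s_{k+1}-s_k\rangle-\|e_{k+1}-e_k\|^2\big)=V_k-V_{k+1}.
$$
The left side is nonnegative by (8), and $V_1=0$. Hence $V_k\le0$. □

### A2.2 Proof of Theorem 1

Let $y'=y_K'$, and define $n_1,n_2$ by (7) at $\sigma=s_K$. Then
$$
n_1+n_2=z-y+\rho e,\qquad s_K-s^\star=y-y^\star+e-\frac{n_2-n_2^\star}{\rho}. \tag{9}
$$
Write $G=\nabla\varphi(y)-\nabla\varphi(y^\star)$.

*Step 1: convexity.* A convex function with a $1$-Lipschitz gradient satisfies
$$\varphi(y)-\varphi(y^\star)+\tfrac12\|G\|^2\le\langle\nabla\varphi(y),y-y^\star\rangle$$
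(Nesterov, 2004, Thm. 2.1.5). Add $\langle n_2^\star,e\rangle$ to both sides. Then add to the right side the nonnegative terms $\langle n_1,y-y^\star\rangle$ and $\langle n_2,y'-y^\star\rangle$. By (9),
$$
\begin{aligned}
\Gamma+\tfrac12\|G\|^2&\le\langle F_z+\rho e,\,y-y^\star\rangle-\langle n_2-n_2^\star,e\rangle\\
&=\langle F_z,y-y^\star\rangle+\rho\langle e,s_K-s^\star\rangle-\rho\|e\|^2 .
\end{aligned}\tag{10}
$$

*Step 2: the raw output.* Since $z^\star=y^\star-\nabla\varphi(y^\star)$, we have $y-y^\star=z-z^\star-F_z+G$. Therefore
$$
\langle F_z,y-y^\star\rangle\le\langle F_z,z-z^\star\rangle-\tfrac12\|F_z\|^2+\tfrac12\|G\|^2 .
$$

*Step 3: the solver state.* Lemma 1 and the choice $\rho=2K$ give
$$
\rho\langle e,s_K-s^\star\rangle-\rho\|e\|^2\le\rho\langle e,s-s^\star\rangle-\rho K\|e\|^2=\langle F_s,s-s^\star\rangle-\tfrac12\|F_s\|^2 .
$$
Substituting Steps 2 and 3 into (10) proves (4).

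*Step 4: the multipliers.* By convexity,
$$
\Gamma\ge\langle\nabla\varphi(y^\star),y-y^\star\rangle+\langle n_2^\star,e\rangle=-\langle n_1^\star,y-y^\star\rangle-\langle n_2^\star,y'-y^\star\rangle\ge0.
$$
Assumption B gives $\langle n_1^\star,a-y^\star\rangle\le0$ and $\langle n_2^\star,a-y^\star\rangle+r\|n_2^\star\|\le0$. Adding these,
$$r\|n_2^\star\|\le\langle\nabla\varphi(y^\star),a-y^\star\rangle\le\operatorname{gap}(a)\le\Lambda r.$$

*Step 5: the output.* Let $\alpha=\|e\|/(r+\|e\|)$. Then $\hat y=(1-\alpha)y+\alpha a\in\mathcal C_1$. If $e=0$, then $\hat y=y'\in\mathcal C_2$. Otherwise
$$\hat y=(1-\alpha)y'+\alpha\big(a+re/\|e\|\big)\in\mathcal C_2 .$$
Convexity and Step 4 give
$$
\operatorname{gap}(\hat y)\le(1-\alpha)(\Gamma+\Lambda\|e\|)+\alpha\Lambda r\le\Gamma+2\Lambda\|e\|=\Gamma+\frac\Lambda K\|F_s\|,
$$
which proves (5). Finally, (4) and $\Gamma\ge0$ imply $\|F\|\le2\|w-w^\star\|$ and $\Gamma\le\frac12\|w-w^\star\|^2$. These give the last claim.

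For $K=\infty$, add only $\langle z-y,y-y^\star\rangle\ge0$ in Step 1 and apply Step 2. In that case $\Gamma=\operatorname{gap}(\hat y)$. □

### A2.3 Proof of Proposition 1

The bound $\|F\|\le2\|f_\theta-w^\star\|$ shows that $F\in L^2$. For any $v$ we have $\mathbb E\langle F,J_\theta v\rangle=0$, so (4) gives
$$
\mathbb E\Gamma+\tfrac12\|F\|_{L^2}^2\le\mathbb E\langle F,f_\theta+J_\theta v-w^\star\rangle .
$$
By Cauchy–Schwarz, the infimum of the right side over $v$ is at most $\varepsilon_\theta\|F\|_{L^2}$. Hence $\mathbb E\Gamma\le\frac12\varepsilon_\theta^2$ and $\|F\|_{L^2}\le2\varepsilon_\theta$. Now apply (5). □

## A3 Addendum to Section 3: Proofs

### A3.1 Proof of Theorem 2

Write $J_\tau=J_{\theta_\tau}(x_\tau)$ and $w_\tau^\star=w^\star(x_\tau)$, and let
$$\zeta_\tau=w_\tau+J_\tau(\theta^\circ-\theta_\tau)-w_\tau^\star .$$
Assumption C gives $\|\zeta_\tau\|\le\|f_{\theta^\circ}(x_\tau)-w_\tau^\star\|+\xi$.

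Put $D_\tau=\|\theta_\tau-\theta^\circ\|^2$. Since $\Pi_\Theta$ is nonexpansive and $\|J_\tau\|_{\rm op}\le1$, inequality (4) yields
$$
\begin{aligned}
D_{\tau+1}&\le D_\tau-\langle F_\tau,w_\tau-w_\tau^\star-\zeta_\tau\rangle+\tfrac14\|F_\tau\|^2\\
&\le D_\tau-\Gamma_\tau-\tfrac14\|F_\tau\|^2+\langle F_\tau,\zeta_\tau\rangle\\
&\le D_\tau-\Gamma_\tau-\tfrac18\|F_\tau\|^2+2\|\zeta_\tau\|^2 .
\end{aligned}
$$
Summing over $\tau$ gives
$$\frac1T\sum_\tau\Big(\Gamma_\tau+\tfrac18\|F_\tau\|^2\Big)\le2\varepsilon^2 .$$
Each $\Gamma_\tau$ is nonnegative. So the average of $\Gamma_\tau$ is at most $2\varepsilon^2$, and the average of $\|F_\tau\|$ is at most $4\varepsilon$. Inequality (5) now gives (6).

For i.i.d. contexts, $\theta_\tau$ is independent of $x_\tau$. The expectation of the left side of (6) is therefore the expected gap of the returned predictor. Minkowski's inequality bounds $(\mathbb E\varepsilon^2)^{1/2}$, and hence $\mathbb E\varepsilon$, by the population version of $\varepsilon$. □

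### A3.2 Proof of Corollary 1

*Step 1: near-linearity.* We have $\|\tilde x\|\le1$ and $|\tanh'|,|\tanh''|\le1$. The rows of $J_\theta$ have disjoint supports and norm at most $1$, so $\|J_\theta\|_{\rm op}\le1$. The Taylor remainder is at most $\|\theta'-\theta\|^2/(2\sqrt m)$. Thus Assumption C holds with $\xi=2B^2/\sqrt m$.

*Step 2: a dense class.* Consider the functions
$$g(x)=\mathbb E_\omega\big[\tanh'(\langle\omega,\tilde x\rangle)\,V(\omega)\tilde x\big],$$
where $\omega$ is standard Gaussian and $V$ is a bounded measurable matrix-valued map.

Suppose $h\in L^2(\mathcal D)$ is orthogonal to all of them. Taking $V$ supported on its last column shows that $\mathbb E_x[h(x)\tanh'\langle\omega,\tilde x\rangle]=0$ for almost every $\omega$, and hence for every $\omega$ by continuity. Ridge functions of a continuous nonpolynomial activation span a dense subspace of $C([0,1]^n)$ (Leshno et al., 1993). So $h=0$, and the class is dense in $L^2(\mathcal D)$.

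*Step 3: a comparator.* Fix such a $g$ with $\|V\|_{\rm F}\le B_0$, and let $V_o$ be row $o$ of $V$. Put
$$\theta_{oj}^\circ=\omega_j+(-1)^jV_o(\omega_j)/\sqrt m .$$
Then $\|\theta^\circ-\theta_1\|\le B_0$, so $\theta^\circ\in\Theta$ once $B\ge B_0$.

Since $f_{\theta_1}=0$, the linearization of $f_{\theta^\circ}$ at $\theta_1$ is an average of $m/2$ independent unbiased estimates of $g$. Its mean squared error is at most $2B_0^2/m$, and it differs from $f_{\theta^\circ}$ by at most $\xi$. Hence $\limsup\mathbb E\varepsilon^2\le\|g-w^\star\|_{L^2}^2$. By Step 2 this can be made arbitrarily small. Apply Theorem 2 conditionally on the initialization. □

## A4 Addendum to Section 4: Proofs

### A4.1 Proof of Theorem 3

Constants $C$ in this proof depend only on $n$ and $\beta$.

*Step 1: the network.* Put $\Omega=T^{1/n}$ and $\nu=\beta+n/2$, so that $2\beta<\nu<n$. Draw $\omega_1,\dots,\omega_T$ independently from the density
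$$p(\omega)=Z^{-1}(1+\|\omega\|)^{-\nu}\,\mathbf 1\{\|\omega\|\le\Omega\}.$$
Since $\nu<n$, we have $Z\le C\Omega^{n-\nu}$. Define
$$\psi(x)=T^{-1/2}\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j\le T},\qquad f_\theta=\theta\psi .$$
Take $\theta_1=0$, and let $\Theta$ be the whole matrix space with the Frobenius norm. As $\|\psi\|=1$, Assumption C holds with $\xi=0$.

*Step 2: the spectrum of the target.* The map $w^\star$ is bounded and $\beta$-Hölder, uniformly in $K$ and $d$. Compose it with the projection onto $[0,1]^n$, and multiply by a fixed compactly supported Lipschitz cutoff equal to one on the cube. This gives an extension $g$ with
$$\|g(\cdot+h)-g\|_{L^2(\mathbb R^n)}^2\le C\|h\|^{2\beta}\quad\text{for all }h.$$

Normalize the Fourier transform by $g(x)=\int\hat g(\omega)e^{i\langle\omega,x\rangle}d\omega$. Apply Plancherel's identity and average over $h\sim N(0,R^{-2}I)$. Because
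$$\mathbb E|e^{i\langle\omega,h\rangle}-1|^2=2\big(1-e^{-\|\omega\|^2/(2R^2)}\big),$$
we obtain
$$
\int_{\|\omega\|\ge R}\|\hat g\|^2\le CR^{-2\beta}. \tag{11}
$$
Also $\int\|\hat g\|^2\le C$. Summing (11) over dyadic shells and using $\nu>2\beta$ gives
$$
S\triangleq\int_{\|\omega\|\le\Omega}\frac{\|\hat g\|^2}{p}\le C\,\Omega^{n-\nu}\,\Omega^{\nu-2\beta}=C\,T^{1-2\beta/n}.
$$

*Step 3: a comparator.* Choose the coefficients $\theta^\circ$ so that
$$
f_{\theta^\circ}(x)=\frac1T\sum_{j=1}^T\frac{\operatorname{Re}\big(\hat g(\omega_j)e^{i\langle\omega_j,x\rangle}\big)}{p(\omega_j)} .
$$
Then $\mathbb E\|\theta^\circ\|^2=S$. The variance of $f_{\theta^\circ}(x)$ is at most $S/T$. Its mean is the Fourier truncation of $g$ to $\|\omega\|\le\Omega$, whose squared $L^2$ error is at most $C\Omega^{-2\beta}$ by (11).

Hence $\mathbb E\varepsilon^2\le CT^{-2\beta/n}$. Apply Theorem 2 conditionally on the frequencies and take expectations. □

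### A4.2 Proof of Theorem 4

We construct two random families of problems, one for each term. Averaging then gives a fixed hard problem in each family, and the larger of the two bounds is at least half their sum.

*Step 1: cells.* Partition $[0,1]^n$ into $m^n$ equal cubes, where $m=\lceil(8T)^{1/n}\rceil$. Put
$$b(x)=\tfrac12\operatorname{dist}(x,\text{boundary of its cell})^\beta\le\tfrac12 .$$
For any unit vectors $v_c$ indexed by the cells, the map $x\mapsto b(x)v_{c(x)}$ is $\beta$-Hölder with constant $1$. Within a cell this follows from subadditivity of $t^\beta$. For $x,x'$ in different cells, both boundary distances are at most $\|x-x'\|$.

Call $x$ *central* if its boundary distance is at least $1/(4nm)$. Central points fill a fraction $(1-\frac1{2n})^n\ge\frac12$ of each cell. On them,
$$b(x)\ge b_0\triangleq\tfrac12(4nm)^{-\beta}\ge c'_{n,\beta}T^{-\beta/n}.$$

*Step 2: hidden objectives.* Let both blocks be the unit ball, with $a=0$ and $r=1$. Fix a unit vector $v_0$, draw independent uniform signs $\sigma_c$, and set
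$$\varphi(y,x)=\tfrac12\|y-\sigma_{c(x)}b(x)v_0\|^2 .$$
This problem lies in $\mathcal P(n,\beta,d)$, with zero multipliers.

Block queries reveal nothing about the signs. Given the training transcript, the signs of cells containing no opened context are still uniform. The test context is central in such a cell with probability at least $\frac78\cdot\frac12$. There, any output has conditional expected gap at least $b_0^2/2$. The expected loss is therefore at least $b_0^2/5$.

*Step 3: hidden constraints.* For the second family, write $y=(v,t)\in\mathbb R^{d-1}\times\mathbb R$ and take $\varphi(y,x)=t$. Put
$$k=4K+1,\qquad \kappa=\frac1{4k^{3/2}} .$$
Independently for each cell, draw a uniformly random orthonormal frame $u_1,\dots,u_k$ in $\mathbb R^{d-1}$. At a context in that cell, with $b=b(x)$, define
$$
h_1(v)=\Big(\frac b{\sqrt k}-\langle u_1,v\rangle-\kappa b\Big)_+,\qquad
h_l(v)=\big(\langle u_{l-1}-u_l,v\rangle-\kappa b\big)_+\quad(2\le l\le k).
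$$
For $i=1,2$, let
$$
g_i(v)=\max\Big\{\Big(\sum_{l\equiv i\ (\mathrm{mod}\ 2)}h_l(v)^2\Big)^{1/2},\ 2\|v\|-2b\Big\},\qquad
\mathcal C_i(x)=\{(v,t):g_i(v)\le t\le5\}.
$$

Terms of equal parity involve disjoint frame vectors. So the first entry of the maximum is convex, $\sqrt2$-Lipschitz, and at most $\sqrt2\|v\|+b$. Consequently, $g_i$ is nonnegative, convex and $2$-Lipschitz, it is at most $2\|v\|+b$, and
$$
g_i(v)=2\|v\|-2b\qquad\text{whenever }\|v\|>6b. \tag{12}
$$

Both $g_i$ vanish at $v^\star=bk^{-1/2}\sum_lu_l$. Hence $y^\star=(v^\star,0)$ is optimal, with $n_1^\star=(0,-1)$ and $n_2^\star=0$. The unit ball about $a=(0,4)$ lies in both blocks, and $\operatorname{gap}(a)=4$. By Step 1, the problem lies in $\mathcal P(n,\beta,d)$.

For any output $(v,t)$, comparison with its nearest feasible point and the Lipschitz bound on $g_i$ give
$$
t+3\operatorname{dist}\big((v,t),\mathcal C\big)\ge\max_i g_i(v)\ge0. \tag{13}
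$$

*Step 4: a good output must correlate with $u_k$.* Put $\delta=\kappa/12$. We claim that
$$
|\langle u_k,v\rangle|\le\delta\|v\|\quad\Longrightarrow\quad\max_ig_i(v)\ge\frac b{3k}. \tag{14}
$$
If $\|v\|>6b$, this follows from (12). Otherwise $\langle u_k,v\rangle\le\kappa b/2$, and telescoping gives
$$
\sum_{l=1}^kh_l(v)\ge\frac b{\sqrt k}-\frac{\kappa b}2-k\kappa b\ge\frac b{2\sqrt k}.
$$
By Cauchy–Schwarz, $(\sum_lh_l^2)^{1/2}\ge b/(2k)$. One of the two parities therefore has norm at least $b/(2\sqrt2\,k)$, which proves (14).

*Step 5: a round reveals at most two frame vectors.* Fix the test context $x$, its cell $c$, the procedure's random seed, and the frames of all other cells. Group the queries to cell $c$ into *stages*: each training query is one stage, and each prediction round is one stage.

Define a surrogate run as follows. At stage $j$, answer a query to block $i$ using the larger set obtained by deleting every $h_l$ with $l>\ell$, where $\ell=2j-2+i$. Abort if the procedure tries to open a context in $c$, tries to make more than $K$ training queries in $c$, or exceeds its budgets. The surrogate run has at most $2K$ stages and $2KM$ answers in cell $c$.

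By induction, the queries at stage $j$ depend only on $u_1,\dots,u_{2j-2}$. Each answer then depends only on $u_1,\dots,u_\ell$. The final output depends only on $u_1,\dots,u_{4K}$, and for it we set $\ell=4K=k-1$.

Let $\mathcal E$ be the event that each of these points $(v,t)$ satisfies
$$|\langle u_l,v\rangle|\le\delta\|v\|\qquad\text{for all }l>\ell .$$
Given $u_1,\dots,u_\ell$, each later frame vector is uniform on the unit sphere of a subspace of dimension at least $d-1-k$. A uniform unit vector $u$ in dimension $N$ satisfies $\Pr(|\langle u,v\rangle|>\delta\|v\|)\le2e^{-N\delta^2/2}$ (Ball, 1997, Lemma 2.2). A union bound gives
$$
\Pr(\mathcal E^c)\le2k(2KM+1)\,e^{-(d-1-k)\delta^2/2}\le\tfrac18
$$
when $d\ge CK^3\log(2KM)$ with $C$ large enough.

On $\mathcal E$, every surrogate answer lies in the true block. For $\|v\|>6b$, this follows from (12), since the larger set retains the term $2\|v\|-2b$. For $\|v\|\le6b$, note that $\ell\equiv i\pmod 2$. The deleted terms of block $i$ thus have $l\ge\ell+2$ and involve only $u_{\ell+1},\dots,u_k$. Each is at most $(12\delta b-\kappa b)_+=0$.

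A minimizer over a larger set that lies in the smaller set is also the minimizer over the smaller set. Likewise, if the larger set misses $Q$, so does the smaller one. Hence on $\mathcal E$ the real and surrogate runs agree until the surrogate ends or aborts.

*Step 6: counting.* Call a cell *heavy* if the real training run opens a context in it or queries it more than $K$ times. There are at most $2T\le m^n/4$ heavy cells. The test context is independent of training, so it falls in a heavy cell with probability at most $\frac14$.

With probability at least $\frac12-\frac14-\frac18=\frac18$, the test context is central, its cell is not heavy, and $\mathcal E$ holds. The real output then equals the surrogate output, so (14) applies to it. By (13), the expected loss is at least
$$
\frac{b_0}{24k}\ge\frac{b_0}{120K}.
$$
The objective in this family is fixed and linear. Together with Step 2, this proves the theorem. □
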